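# Bi-Level Descent Aggregation Beyond Lower-Level Attainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level Descent Aggregation (BDA) handles lower-level problems with many solutions by mixing the upper-level gradient, with a vanishing weight $\alpha_k$, into the lower-level iteration. Its theory assumes that at least one lower-level solution exists (Lower-Level Attainment, LLA). In the few-shot classification model on which BDA was tested, LLA fails whenever the training set is separable. We determine what BDA does without LLA. For cross-entropy losses and every data set, the prescribed weights $\alpha_k=c/k$ drive the iterates along a soft-margin support vector machine, and the predicted validation probabilities converge to its maximum-entropy Lagrange multipliers. The optimistic value can then be missed for every $c$. We next find the exact conditions on regularly decaying weights that restore convergence: $k\alpha_k\to\infty$ for cross-entropy, $\liminf\sqrt k\,\alpha_k>0$ for linear models with arbitrary smooth convex losses, and subpolynomial decay for semialgebraic objectives. For general smooth convex objectives, no deterministic first-order method always converges at both levels.

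## 1 Introduction

A Bi-Level Program (BLP) couples an Upper-Level (UL) objective $F$ with a Lower-Level (LL) objective $f$:
$$\min_{x\in\mathcal X,\ y\in\mathbb R^m}F(x,y)\quad\text{s.t.}\quad y\in\mathcal S(x)=\arg\min_y f(x,y),\tag{1}$$
where $\mathcal X$ is compact. Liu et al. (2020) showed that unrolled gradient descent can solve the wrong problem when $\mathcal S(x)$ has more than one point. They proposed BDA as a remedy.

We ask what happens when $\mathcal S(x)$ has no point at all. In their meta-learning model, $f$ and $F$ are the unregularized cross-entropy losses of a linear classifier on a few training and validation examples. If the training features are linearly independent, they are separable, and $\mathcal S(x)$ is empty. BDA still runs, and one can still ask for the best UL value along LL minimizing sequences. Does BDA find this value, and if not, what does it compute? We call the condition $\mathcal S(x)\ne\emptyset$ Lower-Level Attainment (LLA).

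**Table 1.** Conditions under which BDA reaches the optimistic value on a whole class. Our rows use Assumption 1 and regular schedules (Definition 1).

| | Class of objectives | Condition | Status |
|---|---|---|---|
| LLA | convex, bounded solution set | $\sum\alpha_k=\infty$ | known to suffice |
| w/o LLA | cross-entropy | $k\alpha_k\to\infty$ | exact (Theorem 2) |
| w/o LLA | linear models, loss tails $t^{-p}$, $\alpha_k\asymp k^{-\rho}$ | $\rho<\frac{p+1}{p+2}$ | exact (Proposition 3) |
| w/o LLA | linear models, all smooth convex losses | $\liminf\sqrt k\,\alpha_k>0$ | exact (Theorem 2) |
| w/o LLA | semialgebraic | $k^\epsilon\alpha_k\to\infty$ for all $\epsilon>0$ | exact (Theorem 2) |
| w/o LLA | all smooth convex | none suffices | Theorem 3 |

### 1.1 Related Work

For fixed $x$, BDA is the sequential averaging method of Sabach and Shtern (2017), a relative of the diagonal methods of Cabot (2005) and Solodov (2007). The classical requirement in this literature is $\sum\alpha_k=\infty$. Liu et al. (2021) removed UL strong convexity from the analysis of BDA, using a compact LL constraint or a level-bounded LL objective. Recent rate results (Boţ et al., 2025; Song et al., 2026) also assume LLA. Giang-Tran et al. (2025) relate convergence of both objective values to strong duality. Zhang et al. (2024) rule out uniform finite-time guarantees for the absolute UL error, whereas our impossibility result concerns asymptotic convergence on one fixed instance.

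Non-attainment has been studied extensively at a single level. On separable data, gradient descent for cross-entropy follows the hard-margin Support Vector Machine (SVM) (Soudry et al., 2018). Ji and Telgarsky (2019) treat general data through a decomposition that we reuse. Fixed example weights do not change the limiting direction (Xu et al., 2021), and neither do varying weights with positive limits (Zhai et al., 2023). BDA gives the validation examples weights tending to zero, which these results exclude.

We borrow two further ideas. Auslender and Crouzeix (1989) studied convex functions whose stationary sequences are minimizing, and we need a version that is uniform in a penalty parameter. The selection of a maximum-entropy multiplier is familiar from exponential penalties in linear programming (Cominetti and San Martín, 1994).

### 1.2 Our Contributions

Without LLA, the LL gradient pushes the iterates over an infinite distance, and the UL gradient must be strong enough to correct this drift. We make that comparison exact.

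- Example 1 shows that BDA with its prescribed weights can return incorrect UL solutions for logistic losses.
- A proof recipe that needs no bounded iterates, complemented by a direct argument for semialgebraic data, gives the sufficient conditions in Table 1. Matching examples show that each is necessary.
- For $\alpha_k=c/k$, we compute the limiting direction and validation loss for every multiclass data set. No separability or general-position assumption is needed.

## 2 Descent Aggregation for BLPs

### 2.1 The Strategy under Lower-Level Attainment

From an initial point $y_1$, BDA iterates
$$y_{k+1}=y_k-\alpha_ks_u\nabla_yF(x,y_k)-(1-\alpha_k)s_l\nabla_yf(x,y_k)\tag{2}$$
and minimizes $\varphi_K(x)=F(x,y_K(x))$ over $\mathcal X$. The analysis of Liu et al. (2020) rests on the pointwise convergence of $\varphi_K(x)$ to $\inf_{y\in\mathcal S(x)}F(x,y)$. They obtain it for a *harmonic* schedule, meaning that $\alpha_k=c/k$ for all large $k$.

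### 2.2 The Issue and a Counter-Example

Harmonic weights accumulate like $c\log K$, and logistic gradient descent on separable data travels a distance of order $\log K$. The two effects therefore compete. We write $y=(\xi,\zeta)$ in the plane and $\ell_0(t)=\log(1+e^{-t})$.

**Example 1 (Counter-Example).** Let $\mathcal X=[0,1]$ and
$$f(x,y)=\ell_0(\xi),\qquad F(x,y)=\tfrac12(x-1)^2+\ell_0(\zeta-x\xi).$$
Both logistic terms tend to zero along $y=(t,2t)$. The optimistic value is thus $\frac12(x-1)^2$, minimized at $x^*=1$. For a harmonic schedule with $\gamma=cs_u<1$, however,
$$\lim_{K\to\infty}\varphi_K(x)=\begin{cases}\frac12(x-1)^2-\log(1-x/\gamma),&x<\gamma,\\+\infty,&x\ge\gamma,\end{cases}$$
and minimizers $x_K$ of $\varphi_K$ satisfy $\limsup x_K\le\gamma$. The parameters $\alpha_k=0.5/k$ and $s_u=0.7$ from the synthetic experiment of Liu et al. (2020) give $\gamma=0.35$. In contrast, every regular schedule with $k\alpha_k\to\infty$ gives $x_K\to1$. These claims are proved in Appendix C.4.

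**Remark 1.** The example does not contradict the theorems of Liu et al. (2020), which assume LLA and a strongly convex UL objective. Like their meta-learning model on separable data, it satisfies neither assumption.

## 3 Optimistic BLPs without Attainment

### 3.1 The Optimistic Value

We fix $x$ and suppress it unless it is needed. Let $f^*=\inf f$ and
$$\varphi=\lim_{\epsilon\downarrow0}\ \inf\{F(y):f(y)\le f^*+\epsilon\}\in\mathbb R\cup\{+\infty\}.$$
This is the smallest limit of $F$ along a minimizing sequence of $f$. It equals $\min_{\mathcal S}F$ when $\mathcal S$ is nonempty and bounded. The following is assumed throughout.

**Assumption 1.** The functions $f$ and $F$ are convex, bounded below, and $L_f$- and $L_F$-smooth, respectively. The function $F$ is Lipschitz. The step sizes satisfy $0<s_l\le1/L_f$ and $0<s_u\le1/L_F$.

After adding a constant, we may suppose that $F\ge0$.

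**Definition 1.** A schedule $(\alpha_k)\subset(0,1)$ is *regular* if it is nonincreasing, tends to zero, and satisfies $\alpha_k-\alpha_{k+1}=O(\alpha_k/k)$. It is *consistent* on a class of pairs $(f,F)$ if $f(y_K)\to f^*$ and $F(y_K)\to\varphi$ for every pair in the class, every initial point, and all step sizes allowed by Assumption 1.

Regularity allows the decay rates $k^{-\rho}$, $(\log k)/k$ and $1/\log k$. All schedules below are regular. Multiplying the ratios $\alpha_{k+1}/\alpha_k$ gives a constant $C$ such that, for large $K$,
$$\alpha_J\le(1+C\eta)\alpha_K\quad\text{whenever }(1-\eta)K\le J\le K,\quad 0<\eta\le\tfrac12.\tag{3}$$

### 3.2 Model Classes

A *cross-entropy pair* has the form
$$f(y)=\sum_i\log\sum_{a\in A_i}e^{-\langle u_a,y\rangle},\qquad F(y)=\sum_j\log\sum_{b\in B_j}e^{-\langle v_b,y\rangle}.$$
All sums are finite and the index sets are disjoint. Each index set contains a distinguished index, the true label, whose vector is zero. In softmax regression, $\langle u_a,y\rangle$ is the score of the true class minus the score of class $a$. The predicted probability of $b\in B_j$ is proportional to $e^{-\langle v_b,y\rangle}$. We denote the true label in $B_j$ by $o_j$.

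A *linear-model pair* consists of finite sums
$$f(y)=\sum_i\ell_i(\langle u_i,y\rangle),\qquad F(y)=\sum_jh_j(\langle v_j,y\rangle),$$
whose scalar losses are convex, smooth and bounded below. A *semialgebraic pair* consists of two functions with semialgebraic graphs.

## 4 Theoretical Investigations

Section 4.1 gives the proof recipe, Section 4.2 the exact thresholds, and Section 4.3 the harmonic limit. All proofs are in the Appendix.

### 4.1 A Proof Recipe for Unbounded Iterates

Define
$$g_k=(1-\alpha_k)s_l(f-f^*)+\alpha_ks_uF,\qquad q_k=\nabla g_k(y_k),\qquad E_k=\frac{g_k(y_k)}{1-\alpha_k}.$$
Then $y_{k+1}=y_k-q_k$ and $E_k\ge s_l(f(y_k)-f^*)+\alpha_ks_uF(y_k)$.

**Lemma 1.** We have $E_{k+1}\le E_k-\frac12\|q_k\|^2$. For $J<K$ and every $z$,
$$2(1-\alpha_1)(K-J)E_K+\|y_K-z\|^2\le\|y_J-z\|^2+2s_l(K-J)(f(z)-f^*)+2s_uF(z)\sum_{k=J}^{K-1}\alpha_k.\tag{4}$$
Consequently $E_K\to0$, $\|y_K\|=O(\sqrt K)$, $f(y_K)\to f^*$, and $\liminf F(y_K)\ge\varphi$.

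It remains to bound $F(y_K)$ from above when $\varphi<\infty$. We use two properties.

1. **Energy property:** $E_K=o(K\alpha_K^2)$.
2. **Stationarity property:** whenever $t_k\ge1$ and $\nabla F(z_k)+t_k\nabla f(z_k)\to0$, we have $\limsup F(z_k)\le\varphi$.

**Theorem 1.** If both properties hold, then $F(y_K)\to\varphi$.

### 4.2 Exact Thresholds for the Aggregation Weights

**Proposition 1.** Every cross-entropy pair and every linear-model pair has the stationarity property.

For the energy property, we split off the separable part of a cross-entropy objective, following Ji and Telgarsky (2019). Let $I$ be the set of indices $a$ for which some $d$ satisfies $\langle u_a,d\rangle>0$ and $\langle u_{a'},d\rangle\ge0$ for all $a'$. Let $\Pi$ be the orthogonal projection onto $\mathcal N=\{u_a:a\notin I\}^\perp$, and put
$$Z_i(y)=\sum_{a\in A_i\setminus I}e^{-\langle u_a,y\rangle},\qquad f_0=\sum_i\log Z_i,\qquad \omega(y)=\sum_{a\in I}e^{-\langle u_a,y\rangle}.$$
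Each $Z_i$ is invariant under translations in $\mathcal N$.

**Lemma 2.** Some $d\in\mathcal N$ satisfies $\langle u_a,d\rangle\ge1$ for all $a\in I$. The function $f_0$ has a unique minimizer $\bar y$ in $\mathcal N^\perp$, with $f_0(\bar y)=f^*$, and $f_0\le f\le f_0+\omega$. With $\hat y=\bar y+\Pi y$, on each sublevel set of $f$ we have
$$\|y-\hat y\|^2+\omega(y)\le C\,(f(y)-f^*).\tag{5}$$

**Proposition 2.** For a cross-entropy pair with $\varphi<\infty$, the condition $k\alpha_k\to\infty$ implies $E_K=O(\alpha_K)$, and hence the energy property.

**Theorem 2.** A regular schedule is consistent

1. on cross-entropy pairs if and only if $k\alpha_k\to\infty$;
2. on linear-model pairs if and only if $\liminf\sqrt k\,\alpha_k>0$;
3. on semialgebraic pairs if and only if $k^\epsilon\alpha_k\to\infty$ for every $\epsilon>0$.

Each condition is already necessary for $m=2$.

Every exponent between $1/2$ and $1$ also occurs as a threshold.

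**Proposition 3.** Fix $p>0$. Consider the linear-model pairs in which each $\ell_i$ either attains its infimum or approaches it at rate $O(|t|^{-p})$. A regular schedule $\alpha_k\asymp k^{-\rho}$ is consistent on this class if and only if $\rho<(p+1)/(p+2)$.

On the full class, even adaptive weights cannot help. A *deterministic first-order method* produces each output $y_K$ after finitely many adaptive queries of values and gradients.

**Theorem 3.** Suppose a deterministic first-order method satisfies $f(y_K)\to f^*$ for every pair on $\mathbb R^2$ obeying Assumption 1 with $L_f=L_F=1$, including pairs with $\varphi=\infty$. Then there is such a pair with $\varphi=0$ and $\limsup F(y_K)\ge\sqrt2-1$.

**Remark 2.** Theorem 2 concerns pointwise convergence in $x$, which gives $\limsup_K\inf_{\mathcal X}\varphi_K\le\inf_{\mathcal X}\varphi$. The reverse inequality requires control of the dependence on $x$, and we do not claim it in general.

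### 4.3 What the Existing Schedule Computes

Consider a cross-entropy pair and a harmonic schedule, and put $\gamma=cs_u$. Let
$$P(w)=\sum_j\max_{b\in B_j}\big(-\langle v_b,w\rangle\big)$$
be the multiclass perceptron loss on the validation set. Define
$$w=\arg\min\Big\{\tfrac12\|z\|^2+\gamma P(z):\ z\in\mathcal N,\ \langle u_a,z\rangle\ge1\ \text{for all }a\in I\Big\}.\tag{6}$$
This SVM has hard margin one on the separable training data and soft margin zero on the validation data.

Its multiplier set $\Lambda$ consists of the pairs $(\lambda,\pi)$ such that:

- $\lambda\in\mathbb R_+^I$, and $\lambda_a=0$ unless $\langle u_a,w\rangle=1$;
- on each $B_j$, $\pi$ is a probability vector supported on the minimizers of $\langle v_b,w\rangle$;
- $w=\Pi\big(\sum_a\lambda_au_a+\gamma\sum_b\pi_bv_b\big)$.

The polyhedral optimality conditions show that $\Lambda$ is nonempty. Taking the inner product of the last identity with $w$ gives
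$$\sum_a\lambda_a=\|w\|^2+\gamma P(w),\tag{7}$$
so $\Lambda$ is compact. Set $\mu_a=s_le^{-\langle u_a,\bar y\rangle}/Z_i(\bar y)$ for $a\in A_i\cap I$. The strictly concave function
$$\Psi(\lambda,\pi)=\sum_{a\in I}\lambda_a\Big(1-\log\frac{\lambda_a}{\mu_a}\Big)-\gamma\sum_b\pi_b\big(\log\pi_b+\langle v_b,\bar y\rangle\big),$$
with $0\log0=0$, has a unique maximizer $(\lambda^*,\pi^*)$ on $\Lambda$. For strictly separable training data, simply $\mathcal N=\mathbb R^m$, $\bar y=0$ and $\mu_a=s_l$.

**Theorem 4.** For every cross-entropy pair, harmonic schedule and initial point,
$$y_K=w\log K+O\big(\sqrt{\log K}\big).$$
The predicted validation probabilities converge to $\pi^*$. In particular,
$$F(y_K)\to-\sum_j\log\pi^*_{o_j}\in[0,+\infty].$$

Let $w_0$ solve (6) with $\gamma=0$. This is the hard-margin SVM of the training data alone.

**Corollary 1.** Suppose $\varphi<\infty$ and $w_0$ strictly misclassifies a validation example, that is, $P(w_0)>0$. Then $\lim F(y_K)>\varphi$ for every harmonic schedule, however large $c$ is.

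**Corollary 2.** Suppose the vectors $u_a,v_b$ depend continuously on $x\in\mathcal X$, and the training data are strictly separable for every $x$. Use the same harmonic schedule, step sizes and initial point for all $x$. Then
$$\varphi_K(x)/\log K\to P(x,w(x))\quad\text{uniformly on }\mathcal X.$$
Every cluster point of minimizers of $\varphi_K$ minimizes this limit. The same holds if a continuous function of $x$ is added to $F$.

**Remark 3.** If $w_0$ classifies every validation example with positive margin, then plain gradient descent, which follows $w_0$, already drives the validation loss to zero. Ties aside, harmonic BDA therefore reaches a finite optimistic value only on those instances that needed no aggregation.

## 5 Conclusions

Nonsummable aggregation weights no longer suffice when the LL infimum is not attained. For cross-entropy, the harmonic schedule is exactly critical: its constant becomes the penalty parameter of an SVM, and any regular schedule that is larger by a factor tending to infinity restores the optimistic value. Heavier loss tails require slower decay, down to $k^{-1/2}$ for linear models. Semialgebraic problems require subpolynomial decay, and no schedule works for all smooth convex problems.

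## Appendix

Sections A, B and C prove the results of Sections 4.1, 4.2 and 4.3. The positive constants $C$ and $\kappa$ may change from line to line and never depend on iteration counters.

## A Proofs of Section 4.1

### A.1 Proof of Lemma 1

The function $g_k$ is convex and 1-smooth, so
$$g_k(y_{k+1})\le g_k(y_k)-\tfrac12\|q_k\|^2\le g_k(z)+\tfrac12\big(\|y_k-z\|^2-\|y_{k+1}-z\|^2\big).\tag{8}$$
Since $F\ge0$, the functions $g_k/(1-\alpha_k)$ are nonincreasing in $k$. The first inequality therefore gives the descent of $E_k$. For $k<K$ we also have $g_k(y_{k+1})\ge(1-\alpha_1)E_K$, and summing (8) gives (4).

Take $J=1$ in (4), divide by $K-1$, and let $K\to\infty$. This gives $\limsup E_K\le C(f(z)-f^*)$ for every $z$, so $E_K\to0$. Thus $(y_K)$ is a minimizing sequence of $f$, and $\liminf F(y_K)\ge\varphi$. Finally, $\sum_{k\le K}\|q_k\|\le\sqrt{2KE_1}$ by Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 1

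The map $\mathrm{Id}-\nabla g_k$ is nonexpansive. Applying it to $y_k$ and $y_{k+1}$ gives $\|\nabla g_k(y_{k+1})\|\le\|q_k\|$. Both gradients are bounded along the iterates, because $F$ is Lipschitz and $\|\nabla f\|^2\le2L_f(f-f^*)$. Hence
$$\|q_{k+1}\|\le\|q_k\|+C(\alpha_k-\alpha_{k+1}).$$

Fix $\eta\in(0,\frac12)$ and let $J=\lceil(1-\eta)K\rceil$. By Lemma 1, the energy property and (3), some $k\in[J,K]$ satisfies
$$\|q_k\|^2\le\frac{2E_J}{\eta K}=o(\alpha_K^2).$$
Therefore $\|q_K\|\le o(\alpha_K)+C\eta\alpha_K$. Since $\eta$ is arbitrary, $q_K=o(\alpha_K)$. This says that
$$\nabla F(y_K)+\frac{(1-\alpha_K)s_l}{\alpha_Ks_u}\nabla f(y_K)\to0.$$
The stationarity property and Lemma 1 finish the proof. ∎

## B Proofs of Section 4.2

We use the following observation twice. Given a matrix $M$, choose $d$ with $Md\ge0$ and as many positive entries as possible, scaled so that these entries are at least one. Call the corresponding rows *escaping*. Since the cone $\{Mh\ge0\}$ is closed under addition, no other row is positive anywhere on it. Let $M_0$ consist of the other rows, and let $W$ be their span.

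**Lemma 3.** Every set $\{y\in W:M_0y\ge-C\mathbf 1\}$ is bounded.

*Proof.* Otherwise some nonzero $h\in W$ satisfies $M_0h\ge0$. Then $M(h+td)\ge0$ for large $t$, so $M_0h=0$. This forces $h=0$, a contradiction. ∎

### B.1 Proof of Proposition 1

Assume $\varphi<\infty$, since otherwise there is nothing to prove.

We first normalize the scalar losses. A convex loss without a minimizer is monotone. A loss with a minimizer splits there into a nonincreasing and a nondecreasing convex $C^1$ part. After changing signs of data vectors and discarding constants, we may thus assume that every scalar loss is nonincreasing, tends to $0$ at $+\infty$, and tends to $+\infty$ at $-\infty$.

Let $M$ have all the vectors $u$ and $v$ as rows, and choose $d$ as above. Define
$$\bar f(y)=\lim_{t\to\infty}f(y+td),\qquad \bar F(y)=\lim_{t\to\infty}F(y+td).$$
These functions arise by deleting the losses, or the exponentials, of the escaping rows. They depend only on the projection of $y$ onto $W$, and they satisfy $f^*\le\bar f\le f$ and $0\le\bar F\le F$.

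*Step 1: removing the escaping rows.* We claim that
$$\|\nabla f-\nabla\bar f\|\le-C\langle\nabla f,d\rangle,\qquad\|\nabla F-\nabla\bar F\|\le-C\langle\nabla F,d\rangle.\tag{9}$$
For a linear model, $-\langle\nabla f,d\rangle$ dominates the sum of $|\ell_i'|$ over the escaping rows, which proves the claim. For cross-entropy, it dominates $\sum_i\theta_i$, where $\theta_i$ is the predicted probability of the escaping indices in $A_i$. Deleting these indices changes the probability vector by $2\theta_i$ in $\ell_1$ norm. The argument for $F$ is the same.

Now let $t_k\ge1$ and $\nabla F(z_k)+t_k\nabla f(z_k)\to0$. Take the inner product with $d$. Both resulting terms are nonpositive, so both tend to zero. With $G_t=\bar F+t(\bar f-f^*)$, inequality (9) gives $\nabla G_{t_k}(z_k)\to0$.

We also have $F(z_k)-\bar F(z_k)\to0$. For cross-entropy this difference is $-\sum_j\log(1-\theta_j)$, where $\theta_j\to0$ is the escaping probability in $B_j$. For a normalized scalar loss $h$, convergence of $h'$ to zero forces convergence of $h$ to zero, since $h'$ is bounded away from zero on each set $\{h\ge\epsilon\}$.

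*Step 2: the reduced problem.* By Lemma 3, the set
$$\mathcal B=\{y\in W:G_1(y)\le\varphi+1\}$$
is bounded. Let $R>0$ bound its diameter. For $t\ge1$ we have $G_t\ge G_1$ and
$$\inf G_t\le\inf\big(F+t(f-f^*)\big)\le\varphi.$$
So $G_t$ has a minimizer $z_t^*\in\mathcal B$.

Suppose $G_t(z)\ge\varphi+\epsilon$, where $z\in W$ and $0<\epsilon\le1$. The segment from $z_t^*$ to $z$ crosses level $\varphi+\epsilon$ inside $\mathcal B$. By convexity, $\|\nabla G_t(z)\|\ge\epsilon/R$. This bound does not depend on $t$, so $\limsup G_{t_k}(z_k)\le\varphi$. Since $\bar F\le G_t$, Step 1 gives $\limsup F(z_k)\le\varphi$. ∎

### B.2 Proof of Lemma 2

Apply the construction preceding Lemma 3 to the rows $u_a$ alone. The escaping indices are $I$, and $W=\mathcal N^\perp$. This provides $d$. Since $f(y+td)\downarrow f_0(y)$, we have $\inf f_0=f^*$. By Lemma 3, the sublevel sets of $f_0$ in $\mathcal N^\perp$ are compact.

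The second derivative of $f_0$ in direction $h$ is a sum of variances of $\langle u_a,h\rangle$, $a\in A_i\setminus I$, under positive probabilities. Each $A_i\setminus I$ contains a zero vector, so this sum vanishes only for $h\in\mathcal N$. Thus $f_0$ is strongly convex on each of these compact sublevel sets. This gives the uniqueness of $\bar y$ and the bound $\|y-\hat y\|^2\le C(f_0(y)-f^*)$.

Finally, $f-f_0=\sum_i\log(1+\omega_i/Z_i)$, where $\omega_i$ is the part of $\omega$ indexed by $A_i$. Since $Z_i\ge1$, this is at most $\omega$. On a sublevel set of $f$, each $Z_i+\omega_i$ is bounded, so it is at least $\kappa\omega$. ∎

### B.3 Proof of Proposition 2

We compare the iterates with a polyhedron that moves a bounded distance whenever $K$ doubles.

*Step 1: the polyhedron.* There is $d\in\mathcal N$ with
$$\langle u_a,d\rangle\ge1\quad(a\in I),\qquad\langle v_b,d\rangle\ge0\quad(\text{all }b).$$
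If $I=\emptyset$, take $d=0$. Otherwise choose $z_n$ with $f(z_n)\to f^*$ and $F(z_n)\le\varphi+1$. By (5), $z_n-\Pi z_n\to\bar y$ and $m_n=\min_{a\in I}\langle u_a,z_n\rangle\to\infty$. Also $\langle v_b,z_n\rangle\ge-F(z_n)$. Thus $z_n/m_n$ satisfies the required system up to errors tending to zero. By Farkas' lemma, the system is feasible.

Define the nonempty polyhedra
$$Q_K=\bar y+\{h\in\mathcal N:\ \langle u_a,h\rangle\ge\log K\ (a\in I),\ \ \langle v_b,h\rangle\ge0\ (\text{all }b)\}.$$
On $Q_K$ we have $f-f^*\le C/K$ and $F\le F(\bar y)$. Moreover, $Q_K+d\log2\subset Q_{2K}$.

*Step 2: one doubling.* Put
$$c_K=K\alpha_K,\qquad D_K=\operatorname{dist}(y_K,Q_K),\qquad D'_K=\operatorname{dist}(y_{2K},Q_K),\qquad\Theta_K=E_{2K}/\alpha_K,$$
and take $K$ large enough that $c_K\ge3$. Apply (4) from $K$ to $2K$, with $z$ the projection of $y_K$ onto $Q_K$:
$$2(1-\alpha_1)c_K\Theta_K+D_K'^2\le D_K^2+Cc_K.\tag{10}$$

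Hoffman's bound (1952) states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, where the constant depends only on the constraint matrix. Together with (5) and (3), it gives
$$D'_K\le C\big(1+\log_+(K\omega(y_{2K}))+F(y_{2K})\big)\le C(\log c_K+\Theta_K).$$
Here we used $K\omega(y_{2K})\le Cc_K\Theta_K$ and $F(y_{2K})\le C\Theta_K$. Substituting into (10) yields fixed constants $\kappa,C_1>0$ such that
$$D_K'^2+2\kappa c_KD'_K\le D_K^2+\kappa C_1c_K\log c_K.$$

If $D'_K>C_1\log c_K$, then $D_K^2-D_K'^2\ge\kappa c_KD'_K$. Considering separately the cases $D_K\ge2D'_K$ and $D_K<2D'_K$, we get
$$D_K-D'_K\ge T_K:=\min\{C_1\log c_K,\ \kappa c_K/3\}.$$
In all cases, therefore, $D'_K\le\max\{C_1\log c_K,\ D_K-T_K\}$, and $T_K\to\infty$.

*Step 3: iteration.* We have $D_{2K}\le D'_K+\|d\|\log2$, and $|\log(c_{2K}/c_K)|$ is bounded by (3). Hence $\Delta_K=D_K-C_1\log c_K$ satisfies
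$$\Delta_{2K}\le\max\{0,\Delta_K-T_K\}+C_2\le\max\{C_2,\Delta_K\}$$
for a constant $C_2$ and all large $K$. Along powers of two, this gives $D_K=O(\log c_K)$, and then (10) gives $\Theta_K=O(1)$. Monotonicity of $E_K$ and (3) extend the bound $E_K=O(\alpha_K)$ to all $K$. ∎

### B.4 Proof of Theorem 2: Sufficiency

By Lemma 1 we may assume $\varphi<\infty$. Part 1 follows from Theorem 1 and Propositions 1 and 2. In part 2, $K\alpha_K^2$ is bounded away from zero while $E_K\to0$. The energy property thus holds, and Theorem 1 and Proposition 1 apply.

For part 3, put $g^{(\alpha)}=(1-\alpha)s_l(f-f^*)+\alpha s_uF$. The function $\alpha\mapsto\inf g^{(\alpha)}$ is finite, concave and upper semicontinuous on $[0,1]$, and hence continuous. By compactness,
$$R(\epsilon)=\sup_{\alpha\in[0,1]}\inf\{\|z\|:g^{(\alpha)}(z)<\inf g^{(\alpha)}+\epsilon\}$$
is finite. It is semialgebraic by the Tarski–Seidenberg theorem. Semialgebraic functions of one variable are polynomially bounded, so $R(\epsilon)<\epsilon^{-n}$ for some $n$ and all small $\epsilon$.

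Let $\theta=1/(2n+2)$ and $\epsilon=K^{-\theta}$. For each $k\le K$, choose an $\epsilon$-minimizer $z_k$ of $g_k$ with $\|z_k\|\le\epsilon^{-n}=K^{1/2-\theta}$. Inequality (8) gives
$$\|y_{k+1}\|^2\le\|y_k\|^2+2\epsilon+2\|z_k\|\|q_k\|.$$
Since $\sum_{k\le K}\|q_k\|=O(\sqrt K)$, summation gives $\max_{k\le K}\|y_k\|^2=O(K^{1-\theta})$.

Fix $\eta\in(0,\frac12)$. Some $k\in[(1-\eta)K,K]$ satisfies $\|q_k\|^2\le2E_1/(\eta K)$. As $\inf g_k\le\alpha_ks_u\varphi$, convexity gives
$$g_k(y_k)\le g_k(z_k)+\|q_k\|\|y_k-z_k\|\le\alpha_ks_u\varphi+O(K^{-\theta/2}).$$
The last term is $o(\alpha_K)$ by hypothesis. From $\alpha_Ks_uF(y_K)\le E_K\le E_k$ and (3), we obtain $\limsup F(y_K)\le(1+C\eta)\varphi$. Now let $\eta\to0$. ∎

### B.5 Proof of Theorem 2: Necessity

*A common test for parts 1 and 2.* Let $\ell$ be a smooth, positive, convex loss decreasing to zero, and take
$$f(y)=\ell(\xi+\zeta),\qquad F(y)=h(\xi):=\ell_0(\xi)+\ell_0(-\xi).$$
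Here $\varphi=h(0)$, so consistency forces $\xi_k\to0$ and $\zeta_k\to\infty$. The iteration gives
$$\zeta_{k+1}-\zeta_k=(1-\alpha_k)s_l|\ell'(\xi_k+\zeta_k)|=\xi_{k+1}-\xi_k+\alpha_ks_uh'(\xi_k).\tag{11}$$
Summing the last expression shows that consistency implies
$$\zeta_{2K}-\zeta_K=o(1+K\alpha_K).\tag{12}$$

*Part 1.* Take $\ell=\ell_0$. Then (11) gives $e^{\zeta_{k+1}}-e^{\zeta_k}\to s_l$, so $\zeta_{2K}-\zeta_K\to\log2$. By (12), $K\alpha_K\to\infty$.

*Part 2.* Suppose $\sqrt{K_j}\,\alpha_{K_j}\to0$ along a subsequence. Put $\beta_j=\max\{\alpha_{K_j},K_j^{-3/4}\}$ and $R_j=K_j\beta_j$. Then $R_j\to\infty$ and $R_j\beta_j\to0$. Pass to a subsequence along which $R_j$ increases and
$$\sum_jR_j\beta_j<\infty,\qquad\sum_jK_j^{-1}\le1,\qquad\beta_{j+1}\le\beta_j/2,\qquad R_{j-1}=o(R_j).$$
With $\psi(t)=\min\{1,(2-t)_+\}$, define
$$\ell(t)=\int_t^\infty\sum_j\beta_j\psi(r/R_j)\,dr.$$
This loss is finite, positive, convex and 1-smooth, and it decreases to zero. Take $s_l=1/8$ and assume consistency.

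The increments of $\zeta_k$ are bounded. They are at most $\beta_j/4$ when $|\xi_k|\le1$ and $\zeta_k\ge2R_{j-1}+1$. Thus
$$\zeta_k\le2R_{j-1}+O(1)+R_j/2\qquad(k\le2K_j).$$
For large $j$ it follows that $\xi_k+\zeta_k\le R_j$ throughout $[K_j,2K_j]$. Each increment there is at least $\beta_j/16$. So $\zeta_{2K_j}-\zeta_{K_j}\ge R_j/16$, contradicting (12).

*Part 3.* For a concave increasing function $\chi:\mathbb R\to\mathbb R$, put $\Omega_\chi=\{(\xi,\zeta):\xi\le\chi(\zeta)\}$ and
$$f(y)=\sqrt{1+\xi^2}-\xi,\qquad F_\chi(y)=\sqrt{1+\operatorname{dist}(y,\Omega_\chi)^2}-1.\tag{13}$$
Both functions are convex and 1-smooth, and $F_\chi$ is 1-Lipschitz. Indeed, $\nabla F_\chi=r/\sqrt{1+\|r\|^2}$, where $r=y-\operatorname{proj}_{\Omega_\chi}y$. If $\chi$ is unbounded above, then $\varphi=0$.

Suppose $\alpha_K=O(K^{-\epsilon})$ along a subsequence. Choose an integer $n>\max\{2,1/\epsilon\}$. Let $\chi(\zeta)=\zeta$ for $\zeta\le1$ and $\chi(\zeta)=\zeta^{1/n}$ otherwise. The pair is semialgebraic. Take $s_l=s_u=1$. Consistency and Lemma 1 would give, for large $k$,
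$$0\le\xi_k\le1+\chi(\zeta_k+1)=O(k^{1/(2n)}).$$
Since $-\partial_\xi f\ge1/(2+2\xi^2)$, it follows that $\xi_{k+1}-\xi_k\ge\kappa K^{-1/n}-\alpha_K$ on $[K,2K]$. Along the subsequence, this yields $\xi_{2K}\ge\frac\kappa2K^{1-1/n}$, contradicting the preceding bound. ∎

### B.6 Proof of Proposition 3

Let $\rho<(p+1)/(p+2)$ and $\varphi<\infty$, and use the notation of B.1. As $t\to\infty$, the minimizers $z_t^*\in\mathcal B$ have a cluster point $z^*$. It satisfies $\bar f(z^*)=f^*$, because $t(\bar f(z_t^*)-f^*)\le\varphi$.

The point $z=z^*+K^{1/(p+2)}d$ has $f(z)-f^*=O(K^{-p/(p+2)})$ and $F(z)\le F(z^*)$. By (4) with $J=1$,
$$E_K=O\big(K^{-p/(p+2)}+K^{-\rho}\big)=o(K^{1-2\rho}).$$
Theorem 1 and Proposition 1 give consistency.

Conversely, use the test (11) with $\ell(t)=t^{-p}$ for $t\ge1$, extended by its tangent for $t<1$. Consistency gives $\zeta_{k+1}^{p+2}-\zeta_k^{p+2}\to p(p+2)s_l$. Then (12) reads $K^{1/(p+2)}=o(1+K^{1-\rho})$, which forces $\rho<(p+1)/(p+2)$. ∎

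### B.7 Proof of Theorem 3

We use the pairs (13) and construct concave, strictly increasing $C^1$ functions $\chi_j$ with $j<\sup\chi_j<\infty$. Start with $\chi_1(\zeta)=2-e^{-\zeta}$ and $K_0=\tau_0=0$.

Run the method on $(f,F_{\chi_j})$. Since $f(y_K)\to0$, some $K_j>K_{j-1}$ satisfies $\xi_{K_j}\ge\sup\chi_j+1$. Only finitely many points have been queried or output by then. Choose $\tau_j>\tau_{j-1}+1$ such that $\chi_j(\tau_j)>j$ and all projections of these points onto $\Omega_{\chi_j}$ lie in $\{\zeta<\tau_j\}$.

Let $\chi_{j+1}$ agree with $\chi_j$ up to $\tau_j$. After $\tau_j$, let it follow the tangent until its value exceeds $j+1$, and then continue with a bounded, strictly increasing concave tail. This is possible because the tangent has positive slope.

The limit $\chi$ agrees with $\chi_j$ on $(-\infty,\tau_j]$. It is concave, increasing and unbounded above, so $(f,F_\chi)$ has $\varphi=0$. The sets $\Omega_\chi$ and $\Omega_{\chi_j}$ coincide near each projection recorded at stage $j$. A locally nearest point of a convex set is globally nearest, so these projections are unchanged.

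The method therefore receives the same answers on $(f,F_\chi)$ as on $(f,F_{\chi_j})$ until it outputs $y_{K_j}$. This output has distance at least one from $\Omega_\chi$. Hence $F_\chi(y_{K_j})\ge\sqrt2-1$ for every $j$. ∎

## C Proofs of Section 4.3

### C.1 Proof of Theorem 4

*Step 1: preliminary bounds.* Apply (4) with $J=1$ and $z=\bar y+w\log K$. Here $f(z)-f^*=O(1/K)$, while $F(z)$ and $\sum_{k<K}\alpha_k$ are $O(\log K)$. Thus $KE_K+\|y_K-z\|^2=O(\log^2K)$. With (5), we obtain
$$\|y_k\|=O(\log k),\qquad\|y_k-\hat y_k\|=O(k^{-1/2}\log k),\qquad\omega(y_k)=O(k^{-1}\log^2k).\tag{14}$$

*Step 2: a moving frame.* Let $r_k=\Pi y_k-w\log k$. For $r\in\mathcal N$, define
$$H_k(r)=\sum_{a\in I}\mu_ak^{1-\langle u_a,w\rangle}e^{-\langle u_a,r\rangle}+\gamma\big[F(\bar y+w\log k+r)-P(w)\log k\big]+\langle w,r\rangle.$$
Call $a\in I$ *active* if $\langle u_a,w\rangle=1$. Call $b\in B_j$ *active* if it minimizes $\langle v_b,w\rangle$ over $B_j$. The convex functions $H_k$ decrease pointwise to
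$$H_\infty(r)=\sum_{a\text{ active}}\mu_ae^{-\langle u_a,r\rangle}+\gamma\sum_j\log\sum_{b\in B_j\text{ active}}e^{-\langle v_b,\bar y+r\rangle}+\langle w,r\rangle.$$

Put $\lambda_a^k=k\mu_ae^{-\langle u_a,\Pi y_k\rangle}$, and let $\pi^k$ be the predicted validation probabilities at $\hat y_k$. The gradient on $\mathcal N$ is
$$\nabla H_k(r_k)=w-\Pi\Big(\sum_a\lambda_a^ku_a+\gamma\sum_b\pi_b^kv_b\Big).$$
By (14), $\lambda_a^k=O(\log^2k)$. Also by (14), $s_l$ times the predicted probability of $a\in I$ at $y_k$ equals
$$\frac{\lambda_a^k}{k}\big(1+O(k^{-1/2}\log k)\big).$$
The validation probabilities at $y_k$ differ from $\pi^k$ by $O(k^{-1/2}\log k)$. Since $\Pi u_a=0$ for $a\notin I$, projecting (2) onto $\mathcal N$ gives
$$r_{k+1}=r_k-\frac1k\nabla H_k(r_k)+O(k^{-5/4}).$$

The gradient and Hessian of $H_k$ are $O(\log^2k)$ on the unit ball around $r_k$, and $\|r_k\|=O(\log k)$. Taylor's formula and convexity therefore give, for each fixed $z\in\mathcal N$,
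$$H_{k+1}(r_{k+1})\le H_k(r_{k+1})\le H_k(r_k)+O(k^{-9/8}),\tag{15}$$
$$\|r_{k+1}-z\|^2\le\|r_k-z\|^2-\frac2k\big(H_k(r_k)-H_k(z)\big)+O(k^{-9/8}).\tag{16}$$

*Step 3: duality.* If $\Phi$ is a finite convex function and $A$ is linear, then
$$(\Phi\circ A)^*(q)=\inf\{\Phi^*(\nu):A^*\nu=q\}$$
(Rockafellar, 1970, Theorem 16.3). Apply this at $q=-w$ to the first two terms of $H_\infty$. The conjugates of the exponential and log-sum-exp functions give
$$\inf_{\mathcal N}H_\infty=\max_\Lambda\Psi=:\Psi^*.$$
In particular, $H_k\ge\Psi^*$.

Taking $z=0$ in (16) and using $H_k(0)\le H_1(0)$ now gives $\|r_K\|^2=O(\log K)$. Together with (14), this proves the first assertion.

By (15), $H_k(r_k)$ converges. If its limit exceeded $H_\infty(z)$ for some $z$, summing (16) would make $\|r_k-z\|^2$ negative. Hence $H_k(r_k)\to\Psi^*$.

*Step 4: the probabilities.* The three conditions defining $\Lambda$ give the identity
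$$H_k(r_k)-\Psi^*=\sum_{a\in I}\Big(\lambda_a^*\log\frac{\lambda_a^*}{\lambda_a^k}-\lambda_a^*+\lambda_a^k\Big)+\gamma\sum_j\sum_{b\in B_j}\pi_b^*\log\frac{\pi_b^*}{\pi_b^k}.$$
To check it, expand the logarithms of $\lambda_a^k$ and $\pi_b^k$. The support conditions turn the explicit multiples of $\log k$ into $-\gamma P(w)\log k$. The third condition turns the terms linear in $r_k$ into $\langle w,r_k\rangle$.

Each term of the first sum is nonnegative, and each inner sum in the second is a Kullback–Leibler divergence. Since the left side tends to zero, Pinsker's inequality gives $\pi^k\to\pi^*$. The probabilities at $y_k$ have the same limit. Finally, $F$ is the sum of the negative logarithms of the true-label probabilities. ∎

### C.2 Proof of Corollary 1

By Theorem 4 and Lemma 1, $\lim F(y_K)$ exists and is at least $\varphi$. Suppose it equals $\varphi$, and put $y'_K=y_K-s_u\Pi\nabla F(y_K)$. This displacement is bounded and lies in $\mathcal N$. By Lemma 2,
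$$f(y'_K)\le f(y_K)+C\omega(y_K)\to f^*,$$
so $\liminf F(y'_K)\ge\varphi$. Smoothness gives
$$F(y'_K)\le F(y_K)-\tfrac{s_u}{2}\|\Pi\nabla F(y_K)\|^2.$$
Hence $\Pi\nabla F(y_K)\to0$, which means $\Pi\sum_b\pi_b^*v_b=0$.

The pair $(w,\lambda^*)$ then satisfies the optimality conditions of the hard-margin problem, so $w=w_0$. But now
$$F(y_K)\ge P(y_K)=(P(w_0)+o(1))\log K\to\infty,$$
a contradiction. ∎

### C.3 Proof of Corollary 2

For all $x$ we have $\mathcal N=\mathbb R^m$, $\bar y=0$ and $\mu_a=s_l$. A strictly separating vector remains separating nearby. By compactness, problem (6) has uniformly bounded feasible points, so $w(x)$ is bounded. By (7), $\Psi^*$ is then uniformly bounded below.

In this case the constant in (5) depends only on the level of $f$. Consequently, the constants in (14), and in (16) with $z=0$, depend only on the algorithm's parameters and on bounds for the data and $w$. The expansion of $y_K$ in Theorem 4 is therefore uniform in $x$.

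Since $F-P$ is uniformly bounded and $P$ is uniformly Lipschitz in $y$, it follows that $\varphi_K/\log K\to P(x,w(x))$ uniformly. Each $\varphi_K$ is continuous, so the limit is continuous and cluster points of minimizers minimize it. A continuous function of $x$ does not affect the iterates and vanishes uniformly after division by $\log K$. ∎

### C.4 Verification of Example 1

Here problem (6) minimizes $\frac12\|w\|^2+\gamma(xw_1-w_2)_+$ subject to $w_1\ge1$. Its solution is $w=(1,\min\{x,\gamma\})$. The second coordinate of the multiplier equation shows that the wrong label has multiplier $\min\{x/\gamma,1\}$. Theorem 4 gives the stated limit of $\varphi_K$.

Moreover, $P(x,w(x))=(x-\gamma)_+$, so Corollary 2 gives $\limsup x_K\le\gamma$.

If instead $k\alpha_k\to\infty$, Theorem 2 gives $\varphi_K(1)\to0$. Since $\frac12(x_K-1)^2\le\varphi_K(x_K)\le\varphi_K(1)$, we conclude that $x_K\to1$. ∎
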